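# Exact Semidefinite Hierarchies without Constraint Qualifications for Convex Semialgebraic Semi-Infinite Problems in at Most Five Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask when the constraints of a convex semi-infinite problem with semialgebraic data can be replaced by a finitely convergent sequence of semidefinite constraints that is independent of the objective. We prove that this is always possible for feasible problems with at most five decision variables, whatever the dimension of the index set. Every nonempty convex semialgebraic subset of $\mathbb R^5$ is an increasing union of spectrahedral shadows, and it has outer semidefinite relaxations that reach every finite linear optimal value at a finite level. No constraint qualification, smoothness or curvature is assumed. An optimality criterion follows. With eight variables both statements fail, for explicit linear problems that are quartic in the index. Thus a hierarchical form of the Helton–Nie conjecture is true up to dimension five and false from dimension eight on. Dimensions six and seven remain open.

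**Key words.** Semi-Infinite Programming (SIP), Semidefinite Programming (SDP), spectrahedral shadow, immobile indices, Constraint Qualification (CQ), finite convergence.

**AMS subject classification.** 90C22, 90C34, 14P10

## 1 Introduction

A linear problem of Semidefinite Programming (SDP) is a problem of Semi-Infinite Programming (SIP) indexed by a sphere. Kostyukova and Tchemisova [9] showed that its immobile indices, those at which the constraint is active for every feasible point, are the unit vectors of a subspace. From this subspace they derived an optimality criterion that needs no constraint qualification (CQ), and they proposed to extend their results to convex SIP problems with multidimensional index sets. Here we study when such problems can be reduced to SDP itself.

Consider the problem

$$\min\ c^Tx\quad\text{s.t. } x\in X:=\{x\in Q:\ F(x,t)\le0\ \ \forall t\in T\}.\tag1$$

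The sets $Q\subset\mathbb R^n$, $T\subset\mathbb R^s$ and the function $F$ are semialgebraic, $Q$ is convex, and $F$ is convex in $x$. Then $X$ is convex and semialgebraic. We assume $X\ne\emptyset$.

A *spectrahedral shadow*, or *shadow*, is a linear image of the solution set of a linear matrix inequality. Helton and Nie [8] conjectured that every convex semialgebraic set is a shadow, and proved this under smoothness and curvature assumptions. Scheiderer proved the conjecture for $n\le2$ [15] and disproved it in general, his smallest example having dimension 14 [16]. Further counterexamples appear in [3].

In practice one uses a sequence of SDP problems. For linear polynomial SIP, such a sequence converges under a Slater type condition [7]. Finite convergence is usually derived from nondegeneracy conditions at the minimizers, as in [12]. We ask for it unconditionally.

**Definition 1** *An exact inner hierarchy for $X$ is a sequence of shadows $X_1\subset X_2\subset\cdots$ with union $X$. An exact outer hierarchy is a sequence of shadows $X^1\supset X^2\supset\cdots\supset X$ such that every affine function nonnegative on $X$ is nonnegative on some $X^j$.*

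An exact inner hierarchy contains any given minimizer at a finite level. An exact outer hierarchy reaches the value of (1) at a finite level whenever this value is finite. These properties are weaker than being a shadow: the cone of copositive $5\times5$ matrices has an exact inner hierarchy [17] but is not a shadow [3].

Our main result, Theorem 1, is that both hierarchies always exist for $n\le5$. Theorem 3 shows that either can fail to exist for $n\ge8$. We do not settle $n=6,7$. The hierarchies depend on $X$, and we give no bounds on their sizes.

Section 2 reduces the problem to local sums of squares. Section 3 proves the main result and derives the optimality criterion. Section 4 contains the example in eight variables. Related results are discussed in section 5, and section 6 concludes.

## 2 Convex semi-infinite problem: hierarchies and local certificates

We use standard semialgebraic geometry as in [2]. *Nash* means analytic and semialgebraic. Finite intersections, convex hulls of finite unions, and polars of shadows are shadows [5, 11].

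Let $Y\subset\mathbb R^n$ be a connected Nash submanifold, and let $V$ be the space of restrictions of affine functions to $Y$. Fix a countable real closed field $\Bbbk\subset\mathbb R$ over which $Y$ is defined. A point of $Y$ is *generic* if it lies in no $\Bbbk$-semialgebraic subset of smaller dimension.

**Definition 2** *A family of functions is uniformly sos at $\eta_0\in Y$ if there is a finite-dimensional space $W$ of functions on a neighborhood of $\eta_0$ such that, on this neighborhood, every member is a sum of squares of elements of $W$. The point $\eta_0$ is certifiable if*
$$P(U):=\{f\in V:\ f\ge0\text{ on }U\}$$
*is uniformly sos at $\eta_0$ for every compact neighborhood $U\subset Y$ of $\eta_0$.*

**Proposition 1** *Suppose that all generic points are certifiable on every connected Nash submanifold of $\mathbb R^n$ that contains no line segment. Then every nonempty convex semialgebraic $X\subset\mathbb R^n$ has exact inner and outer hierarchies.*

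**Proof.** Let $\eta_0\in Y$ be certifiable. Fix $U$, and take a neighborhood $U'$ and a space $W$ as in Definition 2. Following the moment construction [10], consider
$$\{(\lambda(x_1),\dots,\lambda(x_n)):\ \lambda(1)=1,\ \lambda(g^2)\ge0\ \ \forall g\in W\},$$
where $\lambda$ is a linear functional on the span of $V|_{U'}$ and $W\cdot W$. This set is a shadow containing $U'$. It satisfies every affine inequality valid on $U$, so it lies in $\operatorname{conv}U$.

We show by induction on $\dim S$ that every semialgebraic $S\subset\mathbb R^n$ is covered by countably many shadows inside $\operatorname{conv}S$. Since $S$ is a countable union of compact semialgebraic sets, we may assume it compact. By Minkowski's theorem, and by taking convex hulls of finite unions, it suffices to cover the extreme points of $\operatorname{conv}S$.

These points form a semialgebraic subset of $S$ without segments. Split it into connected Nash manifolds $Y$. The nongeneric points of $Y$ lie in countably many semialgebraic sets of smaller dimension, and are covered by induction. Each generic point has a neighborhood covered by a shadow as above, and countably many such neighborhoods suffice.

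Taking $S=X$ and forming successive convex hulls gives an exact inner hierarchy.

For the outer hierarchy, translate so that $0$ is in the relative interior of $X$, and work in the span of $X$. Let $(D_j)$ be an exact inner hierarchy for the polar $X^\circ$, and put $X^j=D_j^\circ$. On this span, every affine function nonnegative on $X$ is a nonnegative multiple of $1-y^Tx$ with $y\in X^\circ$. It is therefore nonnegative on some $X^j$. ■

## 3 Problems with at most five variables

**Theorem 1** *Every nonempty convex semialgebraic set $X\subset\mathbb R^n$ with $n\le5$ has an exact inner hierarchy and an exact outer hierarchy.*

We first develop a way of obtaining uniform sums of squares, and then classify the zero sets to which it must be applied.

### 3.1 Sums of squares depending on parameters

Let $\Sigma$ be a subset of a Euclidean space and $\omega_0$ a point of its closure. Denote by $\Lambda$ the ring of germs at $\omega_0$ of analytic functions restricted to $\Sigma$. For $z\in\mathbb R^k$, denote by $\mathcal O=\Lambda\{z\}$ the corresponding ring for $\Sigma\times\mathbb R^k$ at $(\omega_0,0)$. Both rings are local and Noetherian. By Krull's intersection theorem, an element of $\mathcal O$ whose Taylor coefficients in $z$ lie in an ideal $\mathfrak a\subset\Lambda$ belongs to $\mathfrak a\mathcal O$.

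Let $\mathcal N$ be the ring of Nash germs at $z=0$, and put
$$A=\Lambda\otimes_{\mathbb R}\mathcal N\subset\mathcal O.$$
Call $f\in A$ *good* if the functions $f(\cdot\,;\omega)$, for $\omega\in\Sigma$ near $\omega_0$, are uniformly sos at $0$.

To prove that $f$ is good, we may *adjoin bounded parameters*. This means replacing $\Sigma$ by the graph of any bounded map from $\Sigma$ to a Euclidean space, and proving goodness at every point of the closure of the graph over $\omega_0$. These points form a compact set, so finitely many spaces $W$ suffice near $\omega_0$.

**Lemma 1** *Let $f\in A$ satisfy $f=\sum g_i^2$ with $g_i\in\mathcal O$, and let $\mathcal J\subset\mathcal O$ be the ideal generated by the $g_i$. Suppose there is an ideal $E\subset A$ such that $f\in E^2$, $\mathcal J\subset E\mathcal O$, and $E\mathcal O/\mathcal J$ is a finitely generated $\Lambda$-module. Then $f$ is good.*

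**Proof.** The ring $\mathcal N$ is the henselization of $\mathbb R[z]$ at $0$, so it is a directed union of finitely generated subalgebras $B$ étale over $\mathbb R[z]$. Only finitely many elements are needed to express $f\in E^2$ and to generate $E\mathcal O$. We may therefore replace $A$ by a Noetherian ring $\Lambda\otimes B$. Let $\mathfrak m$ be its ideal of germs vanishing at $(\omega_0,0)$. The rings $A_{\mathfrak m}$ and $\mathcal O$ have the same completion, so $\mathcal O$ is faithfully flat over $A_{\mathfrak m}$.

By Cayley–Hamilton, there are monic polynomials $p_i\in\Lambda[z_i]$ that annihilate $E\mathcal O/\mathcal J$. Let $P\subset A$ be the ideal they generate, and put $J=E\cap\mathcal J\supset EP$. Weierstrass division gives $\mathcal O=A+P\mathcal O$. Hence $E\mathcal O=E+EP\mathcal O$, and it follows that $J\mathcal O=\mathcal J$.

Put $I=A\cap P\mathcal O$. Then $EI\subset J$, and $A/I=\mathcal O/P\mathcal O$ is local or zero. So $J$ and $E$ agree at every maximal ideal other than $\mathfrak m$, and there $f\in J^2$. At $\mathfrak m$ the same inclusion follows from faithful flatness. Thus $f\in J^2$ in $A$.

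Let $\gamma$ be a vector of generators of $J$. We have shown that $f=\gamma^TG'\gamma$ with $G'$ symmetric over $A$. Write $g=R\gamma$ and $\gamma=R'g$ over $\mathcal O$. For small $\rho>0$, the matrix
$$G''=\rho\,\mathrm{Id}+R^T(\mathrm{Id}-\rho R'^TR')R$$
is positive definite at $(\omega_0,0)$ and satisfies $f=\gamma^TG''\gamma$. By flatness, $G''-G'$ is an $\mathcal O$-linear combination of symmetric matrices $S$ over $A$ with $\gamma^TS\gamma=0$. Replace the coefficients of this combination by their values at $(\omega_0,0)$. We obtain $f=\gamma^TG\gamma$, with $G$ over $A$ and $G(\omega_0,0)\succ0$.

Write $G=G_0(\omega)+\sum_{i=1}^mG_i(\omega)\beta_i(z)$, where $\beta_i(0)=0$ and $\|G_i\|\le1$. Choose $\rho>0$ so that $G_0\succeq m\rho\,\mathrm{Id}$ near $\omega_0$. Then
$$G=(G_0-m\rho\,\mathrm{Id})+\tfrac12\sum_{i}\sum_{\pm}(\rho\pm\beta_i)(\mathrm{Id}\pm G_i).$$
Take for $W$ the span of the products of $1$ and $\sqrt{\rho\pm\beta_i}$ with the finitely many Nash germs occurring in $\gamma$. ■

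Call a nonnegative analytic germ at $0$ *simple* if it is positive at $0$, or if it has an isolated zero at which its Hessian has corank at most one.

Split $z=(y,v)\in\mathbb R^r\times\mathbb R^e$. Suppose $\partial_yf=0$ and $\partial_y^2f\succ0$ at $(\omega_0,0)$. Let $y=\varphi(v;\omega)$ solve $\partial_yf=0$. Taylor's formula gives

$$f=|u|^2+\Psi,\qquad u=H\,(y-\varphi),\qquad\Psi(v;\omega)=f(\varphi,v;\omega),\tag2$$

with $H$ an invertible matrix over $\mathcal O$. We allow $r=0$, in which case $\Psi=f$.

**Lemma 2** *Let $f\in A$ have the form (2), with $\Psi=\delta^2\psi$ for some $\delta\in\Lambda$ and $\psi\in\Lambda\{v\}$. Suppose that:*

1. *$\psi(\cdot\,;\omega)\ge0$ on a fixed neighborhood of $0$ for $\omega\in\Sigma$ near $\omega_0$, and $\psi(\cdot\,;\omega_0)$ is simple;*
2. *some ideal $E\subset A$ satisfies $f\in E^2$ and $E\mathcal O=(u,\delta)$.*

*Then $f$ is good.*

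**Proof.** We claim that, after adjoining parameters, $\psi=\sum g_j^2$ with $\Lambda\{v\}/(g_j)$ finitely generated over $\Lambda$.

If $\psi(0;\omega_0)>0$, take its square root. Otherwise (2), applied to $\psi$, gives $\psi=|u'|^2+\chi$, where $\chi\ge0$ depends on at most one variable besides $\omega$. If it depends on none, adjoin $\sqrt\chi$.

If it depends on one, Weierstrass preparation writes $\chi$ as a positive unit times a monic polynomial $q$ whose roots tend to $0$ as $\omega\to\omega_0$. Then $q\ge0$ on $\mathbb R$, so $q=q_1^2+q_2^2$ with $q_1$ monic. Adjoin the coefficients of $q_1,q_2$, which are bounded. The claim follows by Weierstrass division.

Now $f=|u|^2+\sum(\delta g_j)^2$, and $(u,\delta)/(u,\delta g_j)$ is a quotient of $\Lambda\{v\}/(g_j)$. Lemma 1 applies. ■

The next lemma will supply the ideal $E$. Let $b\in\Lambda^r$ vanish at $\omega_0$, and let $\mathcal D\subset\mathcal N$ be the ring of Nash germs in $y$ alone. Let $\mathfrak d\subset A$ be generated by all differences $a(y)-a(b)$ with $a\in\mathcal D$. Put
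$$L=A/\mathfrak d=\Lambda\otimes_{\mathcal D}\mathcal N.$$
Then $\mathfrak d\mathcal O=(y-b)$, and substituting $y=b$ maps $L$ to $\Lambda\{v\}$.

**Lemma 3** *(i) Taylor expansion in $\tau=y-b$ gives an isomorphism $A/\mathfrak d^M\cong L[\tau]/(\tau)^M$ for every $M\ge1$.*

*(ii) Let $r=1$ and let $\mathfrak a$ be an ideal of $\Lambda$. An element of $L$ whose image lies in $\mathfrak a\Lambda\{v\}$ belongs to $\mathfrak aL$.*

**Proof.** (i) The map $g\mapsto\sum_j(\partial_y^jg\bmod\mathfrak d)\,\tau^j/j!$ is a ring homomorphism sending $\mathfrak d$ into $(\tau)$. Since $\mathcal D$ is a limit of étale $\mathbb R[y]$-algebras, its differentials are generated by the $dy_i$. Hence the $y_i-b_i$ generate $\mathfrak d/\mathfrak d^2$, and $L[\tau]$ maps onto the associated graded ring of $A$. Composing this surjection with the graded Taylor map gives the identity. So both maps are isomorphisms, which proves (i).

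(ii) Here $\mathcal D$ is a discrete valuation ring. Write the element as $\sum_{i=1}^m\lambda_i\otimes\beta_i$, with $\beta_i\in\mathcal N$ independent over $\mathcal D$. The matrix of Taylor coefficients of the $\beta_i$ in $v$ has a nonzero minor of order $m$ in $\mathcal D$.

If the germs $\beta_i(0,v)$ are dependent, then after a real linear change one $\beta_i$ is divisible by $y$. Replace it by $\beta_i/y$, and $\lambda_i$ by $b\lambda_i$. This lowers the order of vanishing of the minor, so the process ends. Some minor of order $m$ is then a unit, and comparing Taylor coefficients gives $\lambda_i\in\mathfrak a$. ■

### 3.2 Sets of immobile indices at a generic point

The zeros of $\bar f\in P(U)$ are the immobile indices of the system $\lambda\bar f(\eta)\ge0$, $\eta\in U$, in one variable $\lambda$. We now describe them near a generic point. A function *vanishes doubly* on a set if it vanishes there together with its gradient.

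**Lemma 4** *Let $Y\subset\mathbb R^n$, $n\le5$, contain no segment. Let $\eta_0\in Y$ be generic, and let $\bar f\in V\setminus\{0\}$ be nonnegative near $\eta_0$. Then one of the following holds.*

*(a) The germ of $\bar f$ is simple.*

*(b) $\dim Y=2$, and in suitable analytic coordinates at $\eta_0$, the space $V$ is a fixed positive function times the space of polynomials of degree at most two.*

*(c) There are Nash coordinates $(y,v)\in\mathbb R^r\times\mathbb R^e$ centered at $\eta_0$ with $\partial_y^2\bar f(0)\succ0$, and subspaces $S_b\subset V$ whose elements vanish doubly on the leaf $\{y=b\}$. These subspaces have a basis that is Nash in $b$, and its first element $f_b$ satisfies $f_0=\bar f$. Moreover, one of the following holds:*

- *(c1) The elements of $V$ vanishing on $\{y=0\}$ form the space $S_0\oplus\operatorname{span}\{\partial_{b_i}f_b|_{b=0}\}$. Every nonzero nonnegative germ in $V|_{y=0}$ is simple.*
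- *(c2) $r=e=1$ and $S_b=\mathbb Rf_b$. If $f\in V$ is close to $\bar f$ and $\Psi\equiv0$ in (2), then $f\in S_b$ for some $b$ close to $0$.*

**Proof.** Let $k=\dim Y$, and let $N(\eta)\subset V$ consist of the functions vanishing doubly at $\eta$. Then $\dim N(\eta)\le5-k$. We use two facts.

(G) *If $(\eta_0,\bar f)$ lies in a $\Bbbk$-semialgebraic set $Z\subset Y\times V$, then $Z$ has a local Nash section $\eta\mapsto f_\eta$ through this point.* Indeed, stratify $Z$ over $\Bbbk$ so that its projection to $Y$ has constant rank on each stratum. On the stratum of $(\eta_0,\bar f)$ the rank is $k$, since $\eta_0$ is generic. In particular, we may keep finitely many $\Bbbk$-semialgebraic properties of $(\eta_0,\bar f)$ along the section. We always keep local nonnegativity, the order of vanishing and the Hessian rank.

(N) *On a submanifold without segments, there is a dense open set of points $\eta$ at which the Hessians of the elements of $N(\eta)$ have no common nonzero kernel vector.* This is classical: where the common kernel has constant positive dimension, it is tangent to a foliation by open parts of affine subspaces [4]. By genericity, (N) holds near $\eta_0$.

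Suppose $\bar f$ is not simple. Then $k\ge2$, $\bar f\in N(\eta_0)$, and its Hessian is singular. By (N), $\dim N(\eta_0)\ge2$. So $k\in\{2,3\}$. Let $r<k$ be the Hessian rank.

*1. The case $r=0$ is impossible.* The leading form $p$ of $\bar f$ would have degree $j\ge4$. Differentiating $f_\eta$ with respect to $\eta$ shows that every nonzero partial derivative of $p$, of any order, is the leading form of an element of $V$. So $N(\eta_0)$ contains elements of all orders $2,\dots,j$.

This forces $k=2$ and $j=4$, with the leading form of each order $2,3,4$ unique up to a factor. The first derivatives of $p$ are then proportional, so $p=\ell^4$ for a linear form $\ell$. All Hessians from $N(\eta_0)$ are multiples of $\ell^2$, contradicting (N).

*2. The case $k=3$, $r=1$.* The quadratic term of $f_\eta$ at $\eta$ is $\ell_\eta^2$. By nonnegativity its cubic term is divisible by $\ell_\eta$. If $\ell_\eta(w)=0$, the derivative of $\eta\mapsto f_\eta$ in the direction $w$ therefore lies in $N(\eta)$ and has quadratic term $\ell_\eta\ell'$, with $\ell'$ linear.

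In three variables, $\ell_\eta^2$ and $\ell_\eta\ell'$ have a common kernel vector. Since $\dim N(\eta)\le2$, (N) shows that this derivative is a multiple of $f_\eta$. If $\ell_\eta(w)\ne0$, the derivative has nonzero gradient at $\eta$ and is not such a multiple.

Thus $\eta\mapsto\mathbb Rf_\eta$ has constant rank one. Choose coordinates in which its fibers are the leaves $\{y=b\}$, and put $f_b=f_{(b,0)}$ and $S_b=\mathbb Rf_b$. The leaf $\{y=0\}$ is not planar, so $\dim V|_{y=0}\ge4$. The independent functions $f_0$ and $\partial_bf_b|_{b=0}$ vanish on it. As $\dim V\le6$, we get the first assertion of (c1) and $\dim V|_{y=0}=4$.

Consider the property that some element of $N(\eta)$ has a Hessian that is nondegenerate on the kernel of the Hessian of $f_\eta$. Choose the section from the start so that its truth value is constant. By (N) applied to the leaf, the property holds at some points of the leaf: a function vanishing doubly at a point within the leaf can be moved into $N(\eta)$ by adding a multiple of $\partial_bf_b|_{b=0}$. Hence the property holds at $\eta_0$. The germs in $V|_{y=0}$ vanishing doubly at $0$ form a line, so each nonzero one has nondegenerate Hessian. This proves (c1).

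*3. The case $r=k-1$.* The zero of $\bar f$ is not isolated, so $\Psi\equiv0$ and the zero set is a smooth curve. Keep this property along the section, and restrict the section to a transversal of the curve. We obtain functions $f_b$, each vanishing doubly on a curve through the point $b$ of the transversal. By the implicit function theorem these curves are Nash in $b$ and foliate a neighborhood. Take them as the leaves $\{y=b\}$.

Since $e=1$, every nonzero nonnegative germ on a leaf is simple. Since a leaf is not a segment, the functions vanishing on it form a space of dimension at most three. For $k=3$ this space is spanned by $f_0$ and its two derivatives in $b$, and (c1) holds with $S_b=\mathbb Rf_b$.

Let $k=2$. Choose a small coordinate box around $\eta_0$ and a small neighborhood of $\bar f$, both defined over $\Bbbk$, such that every $f$ in the neighborhood satisfies $\partial_y^2f>0$ and has a critical graph $y=\varphi(v;f)$ across the box. Let $\mathcal G$ be the set of these graphs for those $f$ that vanish on their graph. Nash functions in a semialgebraic family are determined by their jets of a bounded order. This identifies $\mathcal G$ with a $\Bbbk$-semialgebraic set.

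Suppose $\dim\mathcal G\le1$. The curve of $\bar f$ contains $\eta_0$, so it is not defined over $\Bbbk$. Near it, $\mathcal G$ is therefore an arc, which consists of our leaves. For the same reason the space $S_b$ of all functions vanishing doubly on a leaf has constant dimension near $b=0$, and hence a Nash basis. If $\dim S_0=1$, we have (c2). If $\dim S_0\ge2$, the bound three above gives (c1).

*4. The case $\dim\mathcal G\ge2$.* There is a Nash family $f_\xi=\ell_\xi^2$, with $\xi$ in an open subset of $\mathbb R^2$, having the following properties. The function $\ell_\xi$ is analytic on the box and vanishes simply on a curve $\Gamma_\xi\in\mathcal G$. The functions $\partial_{\xi_1}\ell_\xi$ and $\partial_{\xi_2}\ell_\xi$ span a two-dimensional space $W_\xi$ on $\Gamma_\xi$.

The functions $f_\xi,\partial_{\xi_1}f_\xi,\partial_{\xi_2}f_\xi$ are independent and vanish on $\Gamma_\xi$. On this curve $\partial_{\xi_i}\partial_{\xi_j}f_\xi=2\,\partial_{\xi_i}\ell_\xi\,\partial_{\xi_j}\ell_\xi$. Counting dimensions gives

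$$\dim V=6,\qquad V|_{\Gamma_\xi}=\operatorname{span}(W_\xi\cdot W_\xi).\tag3$$

Suppose $\Gamma_{\xi'}$ crosses $\Gamma_\xi$ transversally at a point where the Wronskian of $W_\xi$ is nonzero. By (3), $f_{\xi'}|_{\Gamma_\xi}$ is a binary quadratic form with a double root. Hence $\ell_{\xi'}|_{\Gamma_\xi}\in W_\xi$. Such crossings are stable, and they occur near any point with nonzero Wronskian, because an element of $W_\xi$ has a simple zero there.

Fix $\xi_0$. We can thus choose three functions $\ell_1,\ell_2,\ell_3$ of the family whose restrictions span $W_\xi$ for all $\xi$ near $\xi_0$. We can take them linearly independent, since the $\ell_{\xi'}$ over any open set of $\xi'$ span a space of dimension at least three.

The map $\Phi=(\ell_1:\ell_2:\ell_3)$ sends each of these curves $\Gamma_\xi$ nonconstantly into a line. It has rank two on a dense open set, since otherwise it would send an open set into a line, contradicting independence. On a suitable open set, use $\ell_2/\ell_1$ and $\ell_3/\ell_1$ as coordinates. For $g\in V$, (3) shows that $g/\ell_1^2$ is quadratic along an open set of lines. So its third derivatives vanish.

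By analytic continuation, $V$ is the space of quadratic forms in $\ell_1,\ell_2,\ell_3$ on the whole box. Since $V$ contains $1$ and local coordinates at $\eta_0$, the map $\Phi$ is defined and locally invertible there. This is (b). ■

### 3.3 Proof of Theorem 1

By Proposition 1 it suffices to show that $\eta_0$ is certifiable, for $Y$ and $\eta_0$ as in Lemma 4. The unit sphere of $P(U)$ is compact, so it suffices to treat $f\in P(U)$ near a given $\bar f\ne0$. Take $\Sigma=P(U)$ and $\omega_0=\bar f$, and regard $f$ as an element of $A$. We show that it is good in each case of Lemma 4.

*Case (a).* Apply Lemma 2 with $r=0$, $\delta=1$ and $E=A$.

*Case (b).* By the S-lemma, a quadratic polynomial nonnegative on a disc $|z|\le\rho$ is a sum of squares of affine functions plus a nonnegative multiple of $\rho^2-|z|^2$. This representation is uniform.

*Case (c1).* Choose a complement $V'$ of the functions vanishing on $\{y=0\}$, with $1\in V'$ and $\|1\|=1$. By the inverse function theorem,
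$$f=f'+\delta^2h,\qquad f'\in S_b,\quad h\in V',\quad\|h\|=1,$$
where $b,\delta\to0$ as $f\to\bar f$. If $\delta=0$, choose $h=1$. Adjoin $b$, $\delta$, $h$ and the coordinates of $f'$ as parameters.

In (2) we then have $\varphi\equiv b\pmod{\delta^2}$ and $\Psi=\delta^2\psi$, where $\psi=h(b,v)$ at $\delta=0$. The function $\psi$ is nonnegative near $0$. At any limit parameter it is a nonzero element of $V|_{y=0}$, hence simple.

Put $E=\mathfrak d+\delta A$, so that $E\mathcal O=(u,\delta)$. Each basis element of $S_b$, together with its $y$-derivatives, vanishes after substituting $b=y$. So $f'\in\mathfrak d^2$ by Lemma 3(i). Thus $f\in E^2$, and Lemma 2 applies.

*Case (c2).* Choose a complement of $\operatorname{span}\{f_0,\partial_bf_b|_{b=0}\}$, and write
$$f=\lambda f_b+\varepsilon h,$$
with $h$ a unit vector of the complement, $\lambda$ near $1$, and $b$ and $\varepsilon\ge0$ near $0$.

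Expand $\Psi=\sum_j\Psi_j(f)v^j$ for all $f\in V$ near $\bar f$. The ideal of the analytic germs $\Psi_j$ is generated by $\Psi_0,\dots,\Psi_m$ for some $m$. Hence
$$\Psi=\sum_{j=0}^m\Psi_j(f)\,\big(v^j+v^{m+1}\chi_j(v;f)\big)$$
with analytic $\chi_j$. Write $(\Psi_0,\dots,\Psi_m)=\delta^2\sigma$ with $\delta\ge0$ and $|\sigma|=1$, taking $\sigma=(1,0,\dots,0)$ if $\delta=0$.

By (c2), $\delta=0$ implies $\varepsilon=0$. The Łojasiewicz inequality gives an integer $N\ge2$ such that
$$\varepsilon^N=\theta\delta,\qquad0\le\theta\le1.\tag4$$
Adjoin $\lambda,b,\varepsilon,h,\delta,\sigma,\theta$ as parameters. Then $\Psi=\delta^2\psi$, where $\psi=\sum\sigma_j(v^j+v^{m+1}\chi_j)$. This function of one variable is nonnegative near $0$, and it is not identically zero at any limit parameter. So condition 1 of Lemma 2 holds.

To construct $E$, let $p\in L[\tau]$ be the Taylor polynomial of $f$ of degree less than $2N$. Its constant and linear coefficients lie in $\varepsilon L$. Modulo $\varepsilon$, its quadratic coefficient is $\lambda$ times $\frac12\partial_y^2f_b|_{b=y}$, which is a unit of $\mathcal N$. Hensel's lemma gives $\phi\in\varepsilon L$ with $p'(\phi)\in\varepsilon^{2N}L$. Thus

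$$p(\tau)-p(\phi)\in\big((\tau-\phi)^2,\ \varepsilon^{2N}\big).\tag5$$

Comparing with (2), in $\Lambda\{v\}$ we have
$$b+\phi\equiv\varphi\pmod{\varepsilon^{2N-1}},\qquad p(\phi)\equiv\Psi\pmod{\varepsilon^{2N}}.$$
By (4) and Lemma 3(ii), $p(\phi)\in\delta^2L$.

Using Lemma 3(i) with $M=2N$, choose $\gamma\in A$ representing $\tau-\phi$, and put
$$E=(\gamma,\delta)+(\mathfrak d+\varepsilon A)^N.$$
Then (5) gives $f\in E^2$. By (4) and the congruences above,
$$E\mathcal O=(y-\varphi,\delta)+(y-b,\varepsilon)^N=(y-\varphi,\delta)=(u,\delta).$$
Lemma 2 applies, and the theorem is proved. ■

### 3.4 Optimality conditions

Let $\mathcal A$ be an affine symmetric matrix function such that $\mathcal A(w)\preceq0$ is feasible. Its *subspace of immobile indices* is the common kernel of the feasible matrices $\mathcal A(w)$. Let $M$ and $N$ be basic matrices of this subspace and of its orthogonal complement. We recall two results of [9].

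- On the affine space $\{\mathcal A(w)M=0\}$, which contains the feasible set, the constraint is equivalent to $N^T\mathcal A(w)N\preceq0$. The latter is strictly feasible there [9, Lemmas 1 and 2].
- A feasible $w^0$ minimizes $d^Tw$ if and only if $d^T(w-w^0)+(N\Pi N^T+M\Gamma^T)\bullet\mathcal A(w)\equiv0$ for some $\Pi\succeq0$ and some $\Gamma$ [9, Theorem 4]. Here $\bullet$ is the trace product.

**Theorem 2** *Consider problem (1) with $n\le5$. There is a sequence of feasible linear matrix inequalities $\mathcal A_j(x,w)\preceq0$, independent of $c$, with the following property. A point $x^0\in X$ is optimal if and only if there exist $j$, $\Pi\succeq0$ and $\Gamma$ such that*
$$c^T(x-x^0)+(N_j\Pi N_j^T+M_j\Gamma^T)\bullet\mathcal A_j(x,w)=0\quad\forall(x,w),$$
*where $M_j$ and $N_j$ are the basic matrices associated with $\mathcal A_j$.*

**Proof.** Let $X^j=\{x:\exists w,\ \mathcal A_j(x,w)\preceq0\}$ be an exact outer hierarchy. The point $x^0$ is optimal on $X$ if and only if it is optimal on some $X^j$. Apply the second result above. ■

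## 4 Example with eight variables

Consider the quartic
$$q(a,b,\rho)=(ab+\rho^2)^2+b^3+b^2\rho^2+\tfrac14b^4.$$
It is nonnegative for $a\ge1$, since
$$q=\Big(ab+\rho^2+\frac{b^2}{2a}\Big)^2+\Big(1-\frac1a\Big)b^2\rho^2+\Big(1-\frac1{a^2}\Big)\frac{b^4}4.$$
Define $\nu:\mathbb R^2\to\mathbb R^8$ by
$$\nu(a,b)=\big(a,\ b,\ a^2,\ ab,\ b^2,\ ab^2,\ 2a^2b+b^3,\ a^2b^2+b^3+\tfrac14b^4\big).$$
The span of $1$ and these components contains each $q(\cdot,\cdot,\rho)$. It is closed under differentiation, and hence under translation. So there are affine functions $\ell_t$ on $\mathbb R^8$, quartic in $t\in\mathbb R^3$, with
$$\ell_t(\nu(a,b))=q(a+1+t_1,\ b-t_2,\ t_3).$$
Put
$$K=\operatorname{conv}\nu([0,1]^2),\qquad X=\{x\in\mathbb R^8:\ \ell_t(x)\ge0\ \ \forall t\in[0,1]^3\}.$$
Then $K\subset X$. Fix an interior point $p$ of $K$, and put
$$X'=\{x\in\mathbb R^8:\ (\nu(t)-p)^Tx\le1\ \ \forall t\in[0,1]^2\}.$$

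**Theorem 3** *Neither $X$ nor the compact set $K$ has an exact inner hierarchy. The set $X'$ has no exact outer hierarchy. Hence both assertions of Theorem 1 fail for every $n\ge8$.*

**Proof.** It suffices to show that countably many shadows inside $X$ cannot cover $\nu([0,1]^2)$. This also settles $X'$, because the polars of an exact outer hierarchy, translated by $p$, would give such a cover.

Suppose there is a cover. A semialgebraic set without interior has measure zero. So one shadow $C\subset X$ contains $\nu(D)$ for a nonempty open rectangle $D\subset(0,1)^2$.

By the first result recalled in section 3.4, we can write $C=\pi\{w:\mathcal B(w)\succeq0\}$, where $w$ ranges over an affine space on which the inequality is strictly feasible. Append a diagonal entry $1$ to $\mathcal B$. Since $\ell_t\ge0$ on $C$, SDP duality gives $\Omega_t\succeq0$ with $\ell_t(\pi w)=\Omega_t\bullet\mathcal B(w)$.

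Choose a semialgebraic feasible lift $w(a,b)$ of $\nu(a,b)$, and put $Z=\mathcal B(w(a,b))^{1/2}$. Shrink $D$ to a closed rectangle $D_1\times D_2$ on which $Z$ is of class $C^2$. Then

$$q(a+1+t_1,\ b-t_2,\ t_3)=|g_t(a,b)|^2,\qquad g_t=\Omega_t^{1/2}Z,\tag6$$

in the Frobenius norm. All entries of $g_t$ lie in the finite-dimensional space $W$ spanned by the entries of $Z$.

Fix $\beta$ in the interior of $D_2$. Define two finite-dimensional spaces of functions on $D_1$:
$$W_0=\{g(\cdot,\beta):g\in W\},\qquad W_2=\{\partial_b^2g(\cdot,\beta):g\in W\}.$$
Take any $t_1\in[0,1]$, and write $\alpha=a+1+t_1$ and $g^\rho=g_{(t_1,\beta,\rho)}$. By (6) the $g^\rho$ are uniformly bounded. Along a sequence $\rho\downarrow0$ their entries converge in $W$, hence in $C^2$. Call the limit $g$.

Since $q(\alpha,-\rho^2/\alpha,\rho)=O(\rho^6)$, equation (6) and Taylor's formula give
$$g^\rho(a,\beta)-\frac{\rho^2}{\alpha}\,\partial_bg^\rho(a,\beta)=O(\rho^3).$$
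Divide by $\rho^2$ and pass to the limit. It follows that the entries of $\partial_bg(\cdot,\beta)/\alpha$ lie in $W_0$.

On the other hand,
$$|g|^2=\alpha^2(b-\beta)^2+(b-\beta)^3+\tfrac14(b-\beta)^4.$$
So $g(a,\beta)=0$, and comparing cubic terms gives $\langle\partial_bg,\partial_b^2g\rangle=1$ at $b=\beta$. Therefore
$$\frac1{a+1+t_1}\in\operatorname{span}(W_0\cdot W_2)\quad\text{for every }t_1\in[0,1].$$
These functions have distinct poles, so they are linearly independent. The space on the right is finite-dimensional, which is a contradiction.

For $n>8$, regard the same sets as subsets of $\mathbb R^n$. ■

## 5 Comparison with other results

For $n\le2$, Theorem 1 is weaker than Scheiderer's theorem [15]. For $n=3$, it can also be deduced, using polarity and resolution of singularities, from his theorem that nonnegative polynomials on compact nonsingular surfaces are sums of squares [14]. We know of no earlier result covering all convex semialgebraic sets in dimension four or five.

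Several of our tools have predecessors. Lemma 1 is a version with parameters of the passage from completions to local rings, and then to global certificates, developed in [13, 14]. Step 4 of Lemma 4 is a local form of C. Segre's characterization of the Veronese surface [18]. The factorization (6) is that of [6], used in the semialgebraic setting in [16].

The obstruction in [16] comes from polynomials that are not sums of squares of formal power series. By [1, Theorem 2.5], a locally nonnegative quartic in three variables is always such a sum, and this applies to $q$ wherever $a>1$. Our obstruction comes instead from a pole at $a=0$, outside the region where nonnegativity is used. The idea that a singularity elsewhere on a curve of zeros can prevent a sum of squares representation appears in Benoist's examples [1]. In section 4 the pole moves with the index, and this excludes every countable family of SDP representations.

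## 6 Conclusions

A feasible convex semialgebraic SIP problem with at most five variables has inner and outer SDP hierarchies that are exact at finite levels. The CQ-free criterion of [9] therefore extends to it, for an index set of any dimension. With eight variables the reduction can fail, even for linear constraints that are quartic in the index.

We have not determined the exact threshold, and the cases $n=6$ and $n=7$ remain open. Lemmas 1–3 hold in all dimensions, but the classification in Lemma 4 uses $n\le5$. Theorem 1 also does not decide whether a single SDP suffices in dimensions three to five.
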